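# Structure and Number of Solutions to Differential Riccati Equations for Contraction Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real symmetric solutions to the differential Riccati equation (DRE) of contraction analysis without assuming that its Hamiltonian matrix has a basis of nonlinear eigenvectors. Suppose that the quadratic coefficient is $BB^{\rm T}$ and the variational system is controllable. Then, up to isometry, the finite solution sets with the distance ${\rm rank}(X-X')$ are exactly the solution sets of 2-SAT formulas with the Hamming distance. If, in addition, the field in which solutions are sought has no nonconstant first integral, the largest finite number of solutions in dimension $n$ lies between $q(n-1)+1$ and $q(n)$. Here $q(n)$ is the largest finite number of real points in an intersection of quadrics in projective $n$-space. As a consequence, the bound $2^n$ for algebraic Riccati equations fails for every $n\ge18$, even for a fully actuated plant with positive definite weights. When only the condition on first integrals is kept, the maximum is $2^{\Theta(n^2)}$.

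**Index Terms.** Differential Riccati equations, contraction analysis, nonlinear eigenvalues, median spaces.

## I. Introduction

This paper asks how many real symmetric solutions a differential Riccati equation (DRE) can have, if it has finitely many, and how they are related. The DRE arises in contraction analysis and in the design of contracting controllers [1], [2]. Kawano and Ohtsuka [3] showed that its meromorphic solutions correspond to invariant subspaces of a differential Hamiltonian matrix; see [4] for a geometric treatment. They studied these subspaces in detail when the matrix is *simple*, that is, has a basis of nonlinear eigenvectors, and they left the general case open.

For the algebraic Riccati equation (ARE), the answer is classical [5]–[9]. Under controllability, the solutions, if there are any, correspond to the invariant subspaces of a single matrix. A finite solution set is thus a product of chains with at most $2^n$ elements. Periodic equations are treated similarly through the monodromy matrix [10]. Polynomial solutions have been counted for scalar equations [11]. We know of no corresponding description or count for the matrix DRE.

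We show that neither the product structure nor the bound $2^n$ survives, and we identify what replaces them. Assume that the quadratic coefficient is $BB^{\rm T}$, the variational system is controllable, and the solution set is finite. Then any three solutions determine a solution by majority vote, so the solution set is described by Boolean clauses with two literals. Conversely, every system of such clauses occurs. In the absence of nonconstant first integrals, counting solutions is equivalent, up to a shift of one in the dimension, to counting real zeros of quartic sums of squares. The latter problem was studied by Choi, Lam, and Reznick [12]; see also the conjecture of Ottaviani and Shapiro in [13]. It follows that the maximal number grows like $\gamma^{n+o(n)}$ with $2.17<\gamma\le3$. We do not determine $\gamma$.

Several tools are borrowed. The reduction of a triple of Lagrangian subspaces is familiar from the theory of the Maslov index [14]. The upper bounds use differential Galois theory [15], [16]. Our examples are real analogues of the realization of Galois groups by monodromy [17], with equilibria in place of singular points.

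**Notations:** Let $f(x,t)$ be a real analytic vector field on $\mathbf R^n$, and let $\mathcal K_{\mathbf R}$ be the field of real meromorphic functions of $(x,t)$. Let $\mathcal K_0$ be the subfield of functions of $x$ alone. We write
$$\delta_f(a)=\frac{\partial a}{\partial t}+\frac{\partial a}{\partial x}f,$$
and we apply $\delta_f$ to matrices entrywise. A *first integral* is a function with $\delta_f(a)=0$. The imaginary unit is $j$. Put
$$J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad \omega(w,w')=w^{\rm T}Jw'.$$
The $\omega$-orthogonal of a subspace $W$ is $W^\perp$. We call $W$ isotropic if $W\subset W^\perp$ and Lagrangian if $W=W^\perp$. A matrix $P$ is Hamiltonian if $JP$ is symmetric. The Euclidean orthogonal complement of $E\subset\mathbf R^n$ is $E^\circ$.

## II. Structure of the Solution Set

### A. Differential Riccati Equation

Let $A$, $R=R^{\rm T}$, and $Q=Q^{\rm T}$ be real analytic $n\times n$ matrices. The DRE is
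$$\delta_f(X)+XA+A^{\rm T}X-XRX+Q=0. \tag{1}$$
The case $A=\partial f/\partial x$, $R=BB^{\rm T}$ belongs to the plant $\dot x=f+Bu$.

The number of solutions depends on where they are sought. For example, $\dot X-X^2+1=0$ has two constant solutions, but it also has the solutions $-\tanh(t+c)$. We therefore fix a field $\mathbf R\subset\mathcal F\subset\mathcal K_{\mathbf R}$ that is closed under $\delta_f$ and contains the entries of $A,R,Q$. The main example is $\mathcal F=\mathcal K_0$ for time-invariant data. The choice $\mathcal F=\mathbf R$ gives the ARE.

Let $\mathcal S$ be the set of symmetric solutions in $\mathcal F^{n\times n}$, with the distance
$$\rho(X,X')={\rm rank}_{\mathcal F}(X-X').$$
We use two assumptions, each only where stated.

**(A1)** $R=BB^{\rm T}$ for a matrix $B$ over $\mathcal F$, and the columns of $B_0=B$, $B_{k+1}=AB_k-\delta_f(B_k)$, $k\ge0$, span $\mathcal F^n$.

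**(A2)** Every first integral in $\mathcal F$ is constant.

The spanning condition in (A1) is the controllability rank condition for the variational system.

### B. Invariant Lagrangian Subspaces

Following [3], define
$$\mathcal H=\begin{bmatrix}A&-R\\-Q&-A^{\rm T}\end{bmatrix},\qquad \theta w=\mathcal Hw-\delta_f(w).$$
A subspace $W\subset\mathcal F^{2n}$ is *invariant* if $\theta W\subset W$. A nonlinear eigenvector is a nonzero $w$ with $\theta w=\lambda w$. We call $\mathcal H$ *simple* if $(\mathcal F+j\mathcal F)^{2n}$ has a basis of eigenvectors.

For a regular matrix $T$, the matrix $(T\mathcal H+\delta_f(T))T^{-1}$ is called *$\delta_f$-conjugate* to $\mathcal H$. Its invariant subspaces are the spaces $TW$ with $W$ invariant for $\mathcal H$. Since $\mathcal H$ is Hamiltonian,
$$\omega(\theta w,w')+\omega(w,\theta w')=-\delta_f(\omega(w,w')). \tag{2}$$
Hence $W^\perp$ is invariant whenever $W$ is.

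Let $\mathcal L$ be the set of invariant Lagrangian subspaces. The next proposition combines the correspondence of [3] with the usual controllability argument for the ARE [8].

**Proposition II.1.** The map $X\mapsto L_X=\{(u,Xu):u\in\mathcal F^n\}$ is a bijection from $\mathcal S$ onto the members of $\mathcal L$ that meet $0\oplus\mathcal F^n$ only in zero. Moreover,
$$\rho(X,X')=n-\dim(L_X\cap L_{X'}).$$
Under (A1), the map is onto $\mathcal L$.

*Proof.* The graph $L_X$ is Lagrangian exactly when $X$ is symmetric. It is invariant exactly when $-Q-A^{\rm T}X-\delta_f(X)=X(A-RX)$, which is (1). Also, $L_X\cap L_{X'}$ is isomorphic to $\ker(X-X')$.

Assume (A1), let $L\in\mathcal L$, and put $V=\{v:(0,v)\in L\}$. For $v\in V$, the vector
$$\theta(0,v)=(-Rv,-v'),\qquad v'=A^{\rm T}v+\delta_f(v),$$
lies in $L$. Isotropy gives $v^{\rm T}Rv=0$. All functions are real, so $B^{\rm T}v=0$, and hence $v'\in V$. The identity $B_{k+1}^{\rm T}v=B_k^{\rm T}v'-\delta_f(B_k^{\rm T}v)$ shows by induction that $B_k^{\rm T}V=0$ for all $k$. Thus $V=0$. ∎

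### C. Prescribing the Invariant Subspaces

All our examples use $\mathcal F=\mathcal K_0$ and the vector field of the plant
$$\dot x=f(x)+u,\qquad f(x)=(\sin x_1,-a_2x_2,\dots,-a_nx_n)^{\rm T}. \tag{3}$$
Here $a_1=1,a_2,\dots,a_n$ are fixed positive numbers that are linearly independent over the rationals. Let $\Gamma$ be the additive group they generate.

We call a positive diagonal $n\times n$ matrix $D$ *admissible* if $D^2\ge(2+\max_i a_i^2)I$ and no two distinct eigenvalues of
$$\mathcal D={\rm diag}(-D,D)$$
differ by an element of $\Gamma$. Repeated eigenvalues are allowed. Since $\Gamma$ is countable, every positive diagonal matrix has an admissible multiple.

**Proposition II.2.** Let $f$ be as in (3). For an integer $k$, let $\mathcal M_k$ be the field of real meromorphic functions on $\Omega_k=\{x:|x_1-k\pi|<\pi\}$.

1) If $0\ne h\in\mathcal M_k$ and $\delta_f(h)=ch$ with $c\in\mathbf R$, then $c\in\Gamma$. If $c=0$, then $h$ is constant. In particular, $\mathcal K_0$ satisfies (A2).

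2) If $D$ is admissible, every subspace of $\mathcal M_k^{2n}$ invariant under $\mathcal D-\delta_f$ is spanned by a $\mathcal D$-invariant subspace of $\mathbf R^{2n}$.

*Proof.* 1) Write $h=h_1/h_2$ with power series at $(k\pi,0,\dots,0)$. Let $\alpha,\beta$ be the exponents of their lowest monomials in the graded lexicographic order. Comparing lowest terms in $h_2\delta_f(h_1)-h_1\delta_f(h_2)=ch_1h_2$ gives
$$c=(-1)^k(\alpha_1-\beta_1)-\sum_{i\ge2}a_i(\alpha_i-\beta_i)\in\Gamma.$$
If $c=0$, then $\alpha=\beta$. Subtract a constant from $h$ to cancel this monomial in the numerator. The result is a first integral, and it must vanish, since otherwise its two exponents would differ.

2) Take a reduced echelon basis $w_i=e_i+\sum_{l\notin\Lambda}h_{li}e_l$, $i\in\Lambda$. Invariance and comparison of the coordinates in $\Lambda$ give $\mathcal Dw_i-\delta_f(w_i)=\mathcal D_{ii}w_i$. Thus $\delta_f(h_{li})=(\mathcal D_{ll}-\mathcal D_{ii})h_{li}$. By 1), each $w_i$ is a constant eigenvector of $\mathcal D$. ∎

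The next proposition makes one DRE impose invariance under several constant matrices at once.

**Proposition II.3.** Let $f$ be as in (3), and let $D$ be admissible. Let $P_1,\dots,P_m$ be real constant Hamiltonian matrices with
$$\mathcal DP_i-P_i\mathcal D=c_iP_i,\qquad c_i\ne0. \tag{4}$$
Let $\mathcal I$ be the set of subspaces of $\mathbf R^{2n}$ invariant under $\mathcal D,P_1,\dots,P_m$.

1) There is an analytic Hamiltonian matrix $\mathcal N(x_1)$ such that the subspaces of $\mathcal K_0^{2n}$ invariant under $\mathcal N-\delta_f$ are exactly the spans of the members of $\mathcal I$.

2) There are a bounded analytic weight $Q(x_1)\ge I$ and an analytic symplectic matrix $T(x_1)$ such that, for $A=\partial f/\partial x$ and $R=I$,
$$\mathcal L=\{T\,{\rm span}_{\mathcal K_0}S:\ S\in\mathcal I\text{ is Lagrangian}\}.$$
All members of $\mathcal S$ are then bounded and analytic on $\mathbf R^n$.

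*Proof.* 1) We may discard zero matrices $P_i$, so that $|c_i|\le2\|D\|$. Write $s=x_1$ and $\tau=\log|\tan(s/2)|$. Then $\delta_f(\tau)=1$ and $e^{|\tau|}\le2/|\sin s|$. Fix an integer $\ell>1+2\|D\|$. For polynomials $p_i$, put
$$\psi_i=p_i(s)e^{-s^2}\sin^\ell s,\qquad \chi_i=\frac{\psi_ie^{-c_i\tau}}{\sin s}.$$
Each $\chi_i$ extends continuously to $\mathbf R$. By the Weierstrass approximation theorem, the functionals $p_i\mapsto\int_0^{k\pi}\chi_i\,ds$, $k=1,\dots,m$, are linearly independent. Choose $p_i$ so that this integral is $1$ for $k=i$ and $0$ for the other $k$. For small $\varepsilon>0$, set
$$\mathcal N=\mathcal D+\varepsilon\sum_i\psi_iP_i.$$
The span of each member of $\mathcal I$ is invariant. We show that there are no other invariant subspaces.

Let $\mathcal A$ be the unital real algebra generated by $\mathcal D$ and the $P_i$. Define $\Psi(s)$ by
$$\Psi'=\varepsilon\sum_i\chi_iP_i\Psi,\qquad \Psi(0)=I. \tag{5}$$
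Then $\Psi$ and $\Psi^{-1}$ take values in $\mathcal A$, and $\Psi(k\pi)=I+\varepsilon P_k+O(\varepsilon^2)$ for $1\le k\le m$. Hence
$$\mathcal D_k:=\Psi(k\pi)^{-1}\mathcal D\Psi(k\pi)=\mathcal D+\varepsilon c_kP_k+O(\varepsilon^2).$$
Take a basis of $\mathcal A$ consisting of words in $\mathcal D$ and the $P_k$. For small $\varepsilon$, it remains a basis when each $P_k$ is replaced by $(\mathcal D_k-\mathcal D)/(\varepsilon c_k)\in\mathcal A$. Therefore $\mathcal D,\mathcal D_1,\dots,\mathcal D_m$ generate $\mathcal A$.

Next, the equation
$$\sin s\;\Phi_k'=\mathcal N\Phi_k-\Phi_k\mathcal D$$
has a formal power series solution $\Phi_k=I+O(|s-k\pi|^\ell)$. Indeed, its coefficient of order $r\ge1$ is found by inverting $Z\mapsto(-1)^krZ-\mathcal DZ+Z\mathcal D$, which is possible by admissibility. The series converges because the singularity is of the first kind [18, Ch. 4]. It continues to a regular analytic matrix on $|s-k\pi|<\pi$.

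The matrix $e^{-\tau\mathcal D}\Phi_ke^{\tau\mathcal D}$ solves the differential equation in (5), and it tends to $I$ as $s\to k\pi$. Thus
$$e^{-\tau\mathcal D}\Phi_ke^{\tau\mathcal D}=\Psi(s)\Psi(k\pi)^{-1}. \tag{6}$$

Now let $W\subset\mathcal K_0^{2n}$ be invariant under $\mathcal N-\delta_f$. The $\mathcal M_k$-span of $\Phi_k^{-1}W$ is invariant under $\mathcal D-\delta_f$. By Proposition II.2, it is spanned by a real $\mathcal D$-invariant subspace $S_k$. By (6), at a generic point of $\Omega_k$ the value of $W$ is
$$e^{\tau\mathcal D}\Psi(s)\Psi(k\pi)^{-1}S_k. \tag{7}$$
Comparison on the overlaps $\Omega_k\cap\Omega_{k+1}$ gives $\Psi(k\pi)^{-1}S_k=S_0$ for all $k$. Hence $S_0$ is invariant under $\mathcal D$ and every $\mathcal D_k$, and so under $\mathcal A$. The space (7) therefore equals $S_0$. By the identity theorem, $W={\rm span}_{\mathcal K_0}S_0$.

2) We bring $\mathcal N$ to the required form by four symplectic conjugations, decreasing $\varepsilon$ if necessary. All error terms below are uniform on $\mathbf R$.

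The constant symplectic matrix
$$T_0=\begin{bmatrix}I&-I\\D&D\end{bmatrix}\begin{bmatrix}(2D)^{-1/2}&0\\0&(2D)^{-1/2}\end{bmatrix}$$
conjugates $\mathcal D$ to the Hamiltonian matrix with $(A,R,Q)=(0,I,D^2)$. It conjugates $\mathcal N$ to one whose data $(A_1,R_1,Q_1)$ differ from these by linear combinations of the $\varepsilon\psi_i$.

Conjugation by ${\rm diag}(G,G^{-{\rm T}})$ acts on the data by
$$(A,R,Q)\mapsto\big((GA+\delta_f(G))G^{-1},\ GRG^{\rm T},\ G^{-{\rm T}}QG^{-1}\big).$$
With $G=R_1^{-1/2}$ we obtain $(\sin s\;C,\ I,\ D^2+O(\varepsilon))$, where $C$ is analytic and $C,C'=O(\varepsilon)$. Next use, in place of $G$, the orthogonal matrix $U$ defined by $U'=-U(C-C^{\rm T})/2$, $U(0)=I$. This gives
$$A_3=\tfrac12\sin s\;U(C+C^{\rm T})U^{\rm T},\quad R_3=I,\quad Q_3=UD^2U^{\rm T}+O(\varepsilon).$$
Both $A_3$ and $\delta_f(A_3)$ are $O(\varepsilon)$.

Finally, $A=\partial f/\partial x$ is diagonal, so $\Sigma=A-A_3$ is symmetric. Conjugation by $\begin{bmatrix}I&0\\\Sigma&I\end{bmatrix}$ gives the data $(A,I,Q)$ with
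$$Q=Q_3+A_3^2+\delta_f(A_3)-A^2-\delta_f(A).$$
Since $A^2+\delta_f(A)={\rm diag}(\cos2s,a_2^2,\dots,a_n^2)$, admissibility gives $Q\ge I$ for small $\varepsilon$. Let $T$ be the product of the four transformations.

A $\mathcal D$-invariant Lagrangian subspace of $\mathbf R^{2n}$ has the form $E\oplus E^\circ$ with $DE=E$. The matrix $T_0$ maps it to the graph of the matrix $X_*$ that equals $D$ on $E$ and $-D$ on $E^\circ$. Its image under $T$ is the graph of
$$UR_1^{1/2}X_*R_1^{1/2}U^{\rm T}+\Sigma,$$
which is bounded and analytic. ∎

### D. Main Theorem

A point $z$ of a metric space lies *between* $x$ and $y$ if $\rho(x,z)+\rho(z,y)=\rho(x,y)$. The space is *median* if, for every triple, exactly one point lies between each two of its members. A *2-SAT formula* is a conjunction of clauses, each the disjunction of two literals, which may coincide.

We use two known facts.

- Every nonempty finite median space is isometric to a subset of some $\{0,1\}^d$ that is closed under coordinatewise majority, with the distance $\sum_i r_i|\sigma_i-\sigma_i'|$. Each weight $r_i$ is the distance between two points of the space [19], [20].
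- A subset of $\{0,1\}^d$ is closed under majority if and only if it is the solution set of a 2-SAT formula [21].

**Theorem II.4.**

1) Assume (A1), and let $\mathcal S$ be finite. For any $X_1,X_2,X_3\in\mathcal S$, there is exactly one matrix $X$ such that
$$X_iu=X_ku\ \Longrightarrow\ Xu=X_iu\qquad(u\in\mathcal F^n,\ i\ne k). \tag{8}$$
This $X$ belongs to $\mathcal S$, and it is the median of the triple in $(\mathcal S,\rho)$.

2) Under the same assumptions, $(\mathcal S,\rho)$ is isometric to the solution set of a 2-SAT formula with the Hamming distance.

3) Conversely, the solution set of every 2-SAT formula in $n$ variables is isometric to $(\mathcal S,\rho)$ for the plant (3), with $\mathcal F=\mathcal K_0$, $A=\partial f/\partial x$, $R=I$, and some bounded analytic $Q\ge I$.

*Proof.* 1) Put $L_i=L_{X_i}$ and
$$M=(L_1\cap L_2)+(L_1\cap L_3)+(L_2\cap L_3). \tag{9}$$
This subspace is invariant. It is isotropic because any two of its summands lie in a common $L_i$. We show that it is Lagrangian.

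Both $\theta$ and $\omega$ pass to $M^\perp/M$. The image $\bar L_i$ of $L_i\cap M^\perp$ is an invariant Lagrangian subspace of this quotient. Suppose that $w_1\in L_1\cap M^\perp$ and $w_2\in L_2\cap M^\perp$ have the same image. Then $w_1-w_2=m_{12}+m_{13}+m_{23}$ with $m_{ik}\in L_i\cap L_k$, and
$$w_1-m_{12}-m_{13}=w_2+m_{23}\in L_1\cap L_2.$$
Hence $w_1\in M$. By symmetry, the $\bar L_i$ are pairwise complementary.

Thus $\bar L_3$ is the graph of an isomorphism $\phi:\bar L_1\to\bar L_2$. For real $c\ne0$, consider the map that is the identity on $\bar L_1$ and multiplication by $c$ on $\bar L_2$. It commutes with $\theta$ and multiplies $\omega$ by $c$. So the graph of $c\phi$ is invariant and Lagrangian, and its preimage in $M^\perp$ belongs to $\mathcal L$. If $M^\perp\ne M$, these preimages are all distinct. By Proposition II.1, this contradicts the finiteness of $\mathcal S$.

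Therefore $M=L_X$ for some $X\in\mathcal S$. Condition (8) says that the graph of a matrix contains $M$, so it characterizes $X$.

For any $L\in\mathcal L$,
$$\begin{aligned}
\dim(L\cap L_i)+\dim(L\cap L_k)&=\dim\big((L\cap L_i)+(L\cap L_k)\big)+\dim(L\cap L_i\cap L_k)\\
&\le n+\dim(L_i\cap L_k).
\end{aligned}$$
Equality is the condition that $L$ lie between $L_i$ and $L_k$. It holds exactly when $L=(L\cap L_i)+(L\cap L_k)$ and $L\supset L_i\cap L_k$. The space $M$ satisfies these conditions for each pair. Any $L$ that does so contains $M$ and hence equals $M$.

2) The empty set is given by an unsatisfiable formula. Otherwise, apply the two facts above. The weights $r_i$ are integers, and repeating the $i$th coordinate $r_i$ times gives the Hamming distance.

3) Choose an admissible $D$ with distinct diagonal entries. Use coordinates $z=(\xi,\eta)$ on $\mathbf R^{2n}$. The $\mathcal D$-invariant Lagrangian subspaces are
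$$S_\sigma=\{z:\ \xi_i=0\text{ if }\sigma_i=1,\ \ \eta_i=0\text{ if }\sigma_i=0\},\qquad\sigma\in\{0,1\}^n.$$
Each literal states that a certain coordinate vanishes on $S_\sigma$. Each clause therefore states that a product $z_kz_l$ vanishes on $S_\sigma$.

For a symmetric matrix $G$ and a Lagrangian subspace $S$, the equality $S=S^\perp$ gives
$$J^{-1}GS\subset S\iff z^{\rm T}Gz=0\text{ for all }z\in S. \tag{10}$$
Delete tautological clauses. To each remaining clause attach $P=J^{-1}(e_ke_l^{\rm T}+e_le_k^{\rm T})$. It satisfies (4) with $c=-(\mathcal D_{kk}+\mathcal D_{ll})\ne0$. By (10) and Proposition II.3, the solutions correspond to the satisfying assignments. Finally, $n-\dim(S_\sigma\cap S_{\sigma'})$ is the Hamming distance. ∎

The formula in 2) may need more than $n$ variables. In the following case, its variables are just the signs of the nonlinear eigenvalues.

**Corollary II.5.** Assume (A1). Suppose that, over $\mathcal F$, the matrix $\mathcal H$ is $\delta_f$-conjugate to a triangular matrix whose diagonal entries $\pm\lambda_1,\dots,\pm\lambda_n$ are pairwise not $\delta_f$-conjugate. For $X\in\mathcal S$, the matrix $A-RX$ has a triangular form whose diagonal contains one entry from each pair. These signs determine $X$, and the sign vectors that occur are the solutions of a 2-SAT formula.

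*Proof.* The composition factors of $(\mathcal F^{2n},\theta)$ are one-dimensional and pairwise nonisomorphic. Let $c(W)$ be the set of those occurring in an invariant subspace $W$. By the Jordan–Hölder theorem, $c$ takes sums to unions and intersections to intersections. In particular, it is injective, so $\mathcal S$ is finite.

By (2), $\mathcal F^{2n}/L_X$ is dual to $L_X$, so its factors are the negatives of those of $L_X$. Thus $L_X$, on which $\theta$ acts as $A-RX-\delta_f$, contains one factor from each pair. By (9), the signs of a median are the majority signs. ∎

**Example II.6.** Take $n=3$ and the clauses $\neg\sigma_i\vee\neg\sigma_k$ for $i<k$. The matrix $\mathcal N$ is triangular with diagonal $\mathcal D$. The resulting DRE has exactly four symmetric solutions in $\mathcal K_0$. Starting from the positive definite one, we can reverse any one of the three closed-loop eigenvalues, but no two together. The solution set is a star with three leaves, which is not a product of chains. ◁

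## III. Number of Solutions

Let $N(n)$ be the supremum of the finite values of $|\mathcal S|$ over all DREs of dimension $n$ and all fields $\mathcal F$ satisfying (A1) and (A2). Define $N^*(n)$ in the same way with (A2) alone.

Let $q(n)$ be the largest finite number of common zeros, in real projective $n$-space, of a family of real quadratic forms. The complex zero set may be infinite. Equivalently, $q(n)$ is the largest finite number of real projective zeros of a quartic form in $n+1$ variables that is a sum of squares.

**Theorem III.1.**

1) Assume (A1). If $\mathcal H$ is simple and $\mathcal S$ is finite and nonempty, then $|\mathcal S|=2^d$ for some $d\le n$.

2) For every $n\ge1$,
$$q(n-1)+1\le N(n)\le q(n).$$
The value $q(n-1)+1$ occurs for the plant (3), with $\mathcal F=\mathcal K_0$, $A=\partial f/\partial x$, $R=I$, and a bounded analytic $Q\ge I$. All the solutions in that example are bounded and analytic.

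3) $N(n)>2^n$ for every $n\ge18$. The limit $\gamma=\lim N(n)^{1/n}$ exists, equals $\lim q(n)^{1/n}$, and satisfies
$$2.17<2\cdot3^{1/13}\le\gamma\le3.$$

4) There is $c>0$ such that $2^{cn^2}\le N^*(n)\le3^{n(n+1)/2}$ for all sufficiently large $n$.

Thus the classical count persists under the simplicity assumption of [3], but it fails in general by an exponential factor. In the proofs we use Milnor's bound [22]: a subset of $\mathbf R^k$ defined by equations of degree at most two has at most $2\cdot3^{k-1}$ connected components.

### A. Proof of 1)

The space $(\mathcal F+j\mathcal F)^{2n}$ is a direct sum of invariant lines. Hence each of its invariant subspaces is the image of a projection commuting with $\theta$. Taking real parts gives the same property for $\mathcal F^{2n}$.

Let $\Pi$ be such a projection onto some $L_0\in\mathcal L$, and let $\Pi^\dagger$ be its $\omega$-adjoint. Then $\Pi_0=(\Pi+I-\Pi^\dagger)/2$ is again a projection onto $L_0$ commuting with $\theta$. Since $\Pi_0^\dagger=I-\Pi_0$, its kernel $L_1$ belongs to $\mathcal L$.

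For every invariant $W\subset L_0$, the space $W+(W^\perp\cap L_1)$ belongs to $\mathcal L$. Conversely, (9) applied to $L,L_0,L_1$ gives $L=(L\cap L_0)+(L\cap L_1)$. So every $L\in\mathcal L$ has this form, with $W=L\cap L_0$. Therefore $|\mathcal S|$ is the number of invariant subspaces of $L_0$.

Write $L_0$ as a direct sum of $d\le n$ irreducible invariant subspaces. No two are isomorphic, since the real multiples of an isomorphism would give infinitely many invariant graphs. Hence the invariant subspaces are the $2^d$ partial sums. ∎

### B. Proof of 2)

We first replace the DRE by constant matrices. This step is a consequence of differential Galois theory.

**Proposition III.2.** Assume (A2). There are a field $\mathcal P\supset\mathcal F$, a symplectic matrix $Y$ over $\mathcal P$, and a unital algebra $\mathcal A\subset\mathbf R^{2n\times2n}$ closed under $\omega$-adjoints, with the following property. The relation
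$${\rm span}_{\mathcal P}L={\rm span}_{\mathcal P}YS$$
is a bijection between $\mathcal L$ and the $\mathcal A$-invariant Lagrangian subspaces $S\subset\mathbf R^{2n}$.

*Proof.* If $\mathcal F=\mathbf R$, take $Y=I$ and the algebra generated by $\mathcal H$.

Otherwise we use [16]: a linear differential system over a formally real differential field with real closed constants has a Picard–Vessiot field with the same constants. Let $\mathcal P$ be such a field for $\delta_f(Y)=\mathcal HY$, generated by a fundamental matrix $Y$. The matrix $Y^{\rm T}JY$ is real and constant. After a real change of basis, it equals $J$.

The extension $\mathcal P(j)/\mathcal F(j)$ is a Picard–Vessiot extension with constants $\mathbf C$. Its Galois group $\mathcal G$ acts by $Y\mapsto Yg$, where each $g$ is a complex symplectic matrix. The displayed relation, taken over $\mathcal P(j)$, is a bijection between the invariant subspaces of $\mathcal F(j)^{2n}$ and the $\mathcal G$-invariant subspaces of $\mathbf C^{2n}$ [15, Ch. 2]. It respects $\omega$ and complex conjugation.

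Let $\mathcal A$ be generated by the real and imaginary parts of the matrices in $\mathcal G$. A real subspace is $\mathcal A$-invariant exactly when its complexification is $\mathcal G$-invariant. Since $g^\dagger=g^{-1}$, the algebra is closed under adjoints. ∎

*Upper bound.* Assume (A1) and (A2), and let $|\mathcal S|=r$ be finite and positive. Let $S_1,\dots,S_r$ be the $\mathcal A$-invariant Lagrangian subspaces. The key point is that their union is cut out by quadrics:
$$S_1\cup\dots\cup S_r=\{z\in\mathbf R^{2n}:\ \omega(z,az)=0\text{ for all }a\in\mathcal A\}. \tag{11}$$
The inclusion from left to right is immediate. If $z$ belongs to the right side, then $V=\mathcal Az$ is isotropic, because $\omega(az,bz)=\omega(z,a^\dagger bz)=0$. Both $V$ and $V^\perp$ are invariant. Hence $V+(S_1\cap V^\perp)$ is an invariant Lagrangian subspace containing $z$. This proves (11).

A generic $(n+1)$-dimensional subspace of $\mathbf R^{2n}$ meets each $S_i$ in a line. It meets each $S_i\cap S_k$, $i\ne k$, only in zero. On this subspace, the quadrics in (11) have exactly $r$ real projective zeros. Thus $r\le q(n)$.

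*Lower bound.* Let $g_1,\dots,g_m$ be quadratic forms on $\mathbf R^n$ with exactly $q(n-1)$ common real projective zeros. Choose an admissible $D=dI$. Write $g_i(\eta)=z^{\rm T}G_iz$ with $z=(\xi,\eta)$ and $G_i$ symmetric. Then $P_i=J^{-1}G_i$ satisfies (4) with $c_i=-2d$.

The $\mathcal D$-invariant Lagrangian subspaces are $E^\circ\oplus E$, where $E$ is any subspace of $\mathbf R^n$. By (10), such a space is invariant under all $P_i$ exactly when all $g_i$ vanish on $E$. This happens exactly when $E=0$ or $E$ is one of the $q(n-1)$ lines of zeros. Propositions II.1–II.3 give the required DRE. ∎

### C. Proof of 3)

We need finite real intersections of quadrics that exceed the Bézout number. We encode inequalities by slack squares, so that each inactive inequality doubles the number of points. We recall this device from discussions of the conjecture in [13], and we claim no novelty for the inequality $q(n)>2^n$ itself.

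Call an affine system of degree at most two *proper* if its quadratic parts have no common nonzero real zero. Its homogenization then has no real zeros at infinity. Conversely, a finite projective zero set gives a proper system in a suitable chart. Products of proper systems are proper, so $q(n+n')\ge q(n)q(n')$. By Fekete's lemma and Milnor's bound, $\lim q(n)^{1/n}$ exists and is at most $3$. By 2), $N(n)^{1/n}$ has the same limit.

For $k\ge3$ and $0\le\kappa<1$, define
$$g_i(s)=(s-i-\kappa)(s-i-1)\quad(1\le i<k),\qquad g_k(s)=(s-1)(k+\kappa-s).$$
These polynomials are all nonnegative exactly on $\bigcup_{i=1}^k[i,i+\kappa]$. The system
$$y_i^2=g_i(s),\qquad i=1,\dots,k, \tag{12}$$
is proper, because the last equation has quadratic part $y_k^2+s^2$ and the others have $y_i^2-s^2$.

First take $\kappa=0$. Then $s\in\{1,\dots,k\}$, and exactly two of the $g_i$ vanish at each such point. Hence $q(k+1)\ge k2^{k-2}$. With $k=n-2$, we obtain
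$$N(n)\ge(n-2)2^{n-4}+1>2^n\qquad(n\ge18).$$

Next take $r$ copies of (12) with $0<\kappa<1/r$, and add the equation $s_1+\dots+s_r=b$ for an integer $b$. The fractional parts of the $s_l$ sum to less than one, so every $s_l$ is an integer. Now exactly one $g_i$ vanishes at each of $1,\dots,k$. For a suitable $b$, at least $k^r/(kr)$ tuples have sum $b$. Thus
$$q(r(k+1))\ge\frac{(k2^{k-1})^r}{kr}.$$
Taking $k=12$ and letting $r\to\infty$ gives $\gamma\ge2\cdot3^{1/13}$. ∎

### D. Proof of 4)

*Upper bound.* Let $\mathcal S$ be finite, and let $S_1,\dots,S_r$ be the corresponding real subspaces in Proposition III.2. Choose a real Lagrangian subspace transversal to all of them. The Lagrangian subspaces transversal to it form a chart $\mathbf R^{n(n+1)/2}$. In this chart, the $\mathcal A$-invariant ones form a set $\mathcal V$ defined by equations of degree at most two.

A point $S\in\mathcal V$ gives a solution exactly when the span of $YS$ is a graph. This is the nonvanishing of a determinant, which is a polynomial in the chart coordinates with coefficients in $\mathcal P$. Expanding those coefficients in a basis over $\mathbf R$ shows that the condition is open. Hence the $S_i$ are isolated points of $\mathcal V$, and Milnor's bound applies.

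*Lower bound.* We encode a Schubert problem. Let $a=\lfloor n/5052\rfloor\ge1$, and let $F_1,\dots,F_{100}$ be subspaces of $V_0=\mathbf R^{52a}$ of dimension $50a$. Consider the subspaces $E_0$ of dimension $2a$ with
$$\dim(E_0\cap F_i)\ge a,\qquad i=1,\dots,100. \tag{13}$$
Each condition is the Schubert condition of the $a\times a$ square. The codimensions sum to $100a^2$, the dimension of the Grassmannian.

Every Schubert problem on a Grassmannian has a real instance whose solutions are all real and transversal [23]. This property is stable under small real perturbations. We may therefore take the $F_i$ generic, so that equality holds in (13) at every solution. Let $\nu$ be the number of solutions.

To estimate $\nu$, let $Z$ be the irreducible $GL_{2a}$-module of the $a\times a$ square, and write $Z^{\otimes50}=\bigoplus_\lambda m_\lambda Z_\lambda$. The module $Z$ is self-dual up to a power of the determinant. The Littlewood–Richardson rule [24] therefore gives $\nu=\sum m_\lambda^2\ge\sum m_\lambda$. By Weyl's formula,
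$$\dim Z=\prod_{1\le i\le a<l\le2a}\frac{a+l-i}{l-i}\ge(3/2)^{a^2}.$$
Each $\lambda$ has at most $2a$ rows, of length at most $50a$. Counting semistandard tableaux row by row gives
$$\dim Z_\lambda\le\binom{52a}{2a}^{2a}\le(26e)^{4a^2}.$$
Consequently,
$$\nu\ge\left(\frac{(3/2)^{50}}{(26e)^4}\right)^{a^2}\ge25^{a^2}.$$

Now decompose $\mathbf R^n=V_0\oplus\dots\oplus V_{101}$ into coordinate subspaces. For $1\le i\le100$, the space $V_i$ is a copy of $F_i$, and $V_{101}$ takes up the remaining dimensions. Let $\phi_i$ be the inclusion $V_i\to F_i\subset V_0$, extended by zero. Choose an admissible $D$ that acts on the $V_i$ by distinct scalars. Then $P_i={\rm diag}(\phi_i,-\phi_i^{\rm T})$ satisfies (4). The Lagrangian members of $\mathcal I$ are the spaces $E\oplus E^\circ$ with
$$E=\bigoplus_iE_i,\qquad E_i\subset V_i,\qquad \phi_iE_i\subset E_0\quad(1\le i\le100).$$
Exactly $\nu$ of them have $(\dim E_i)_i=(2a,a,\dots,a,0)$. Choose $C=\bigoplus C_i$, with $C_i\subset V_i$, complementary to each of these $\nu$ spaces $E$.

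The space $E\oplus E^\circ$ is transversal to $C\oplus C^\circ$ exactly when $E$ is complementary to $C$. This forces the dimensions above. Take $\mathcal N$ from Proposition II.3 1), and conjugate it by a constant symplectic matrix that sends $C\oplus C^\circ$ to $0\oplus\mathbf R^n$. The resulting Hamiltonian matrix defines analytic data $A,R,Q$, where $A$ need not equal $\partial f/\partial x$. By Proposition II.1, this DRE has exactly $\nu$ symmetric solutions in $\mathcal K_0$. ∎

## IV. Conclusion

Under (A1), the finite sets of symmetric solutions to DREs are, up to isometry, exactly the solution sets of 2-SAT formulas. No basis of nonlinear eigenvectors is needed for this description. Under (A1) and (A2), their maximal size is governed by finite real intersections of quadrics, and it exceeds $2^n$ exponentially for large $n$. The value of $\gamma$, the least $n$ with $N(n)>2^n$, and the count in the presence of nonconstant first integrals remain to be determined.

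## References

[1] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[2] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] Y. Kawano and T. Ohtsuka, "Nonlinear eigenvalue approach to differential Riccati equations for contraction analysis," arXiv:1607.05780, 2016.

[4] A. van der Schaft, "A geometric approach to differential Hamiltonian systems and differential Riccati equations," arXiv:1504.02289, 2015.

[5] J. E. Potter, "Matrix quadratic solutions," *SIAM J. Appl. Math.*, vol. 14, 1966.

[6] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[7] M. A. Shayman, "Geometry of the algebraic Riccati equation, Parts I and II," *SIAM J. Control Optim.*, vol. 21, 1983.

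[8] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford Univ. Press, 1995.

[9] G. Freiling, V. Mehrmann, and H. Xu, "Existence, uniqueness, and parametrization of Lagrangian invariant subspaces," *SIAM J. Matrix Anal. Appl.*, vol. 23, 2002.

[10] M. A. Shayman, "On the phase portrait of the matrix Riccati equation arising from the periodic control problem," *SIAM J. Control Optim.*, vol. 23, 1985.

[11] A. Gasull, J. Torregrosa, and X. Zhang, "The number of polynomial solutions of polynomial Riccati equations," arXiv:1602.03503, 2016.

[12] M.-D. Choi, T.-Y. Lam, and B. Reznick, "Real zeros of positive semidefinite forms. I," *Math. Z.*, vol. 171, 1980.

[13] B. Shapiro, "Problems around polynomials: The good, the bad and the ugly," *Arnold Math. J.*, vol. 1, 2015.

[14] G. Lion and M. Vergne, *The Weil Representation, Maslov Index and Theta Series*. Birkhäuser, 1980.

[15] M. van der Put and M. F. Singer, *Galois Theory of Linear Differential Equations*. Springer, 2003.

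[16] T. Crespo, Z. Hajto, and M. van der Put, "Real and p-adic Picard–Vessiot fields," *Math. Ann.*, vol. 365, 2016.

[17] C. Tretkoff and M. Tretkoff, "Solution of the inverse problem of differential Galois theory in the classical case," *Amer. J. Math.*, vol. 101, 1979.

[18] E. A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.

[19] M. van de Vel, *Theory of Convex Structures*. North-Holland, 1993.

[20] B. H. Bowditch, "Some properties of median metric spaces," *Groups Geom. Dyn.*, vol. 10, 2016.

[21] T. J. Schaefer, "The complexity of satisfiability problems," in *Proc. 10th ACM Symp. Theory of Computing*, 1978.

[22] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, 1964.

[23] R. Vakil, "Schubert induction," *Ann. of Math.*, vol. 164, 2006.

[24] W. Fulton, *Young Tableaux*. Cambridge Univ. Press, 1997.
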